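# Minimal Presentations of Input-Output Processes: Exact input conditions for optimality of the ε-transducer

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ε-transducer of a stationary causal channel was introduced as its unique predictor of least state entropy under any given input process. For finite alphabets, we determine the stationary inputs for which this is so. It is minimal among the prescient partitions of every channel exactly when the input is nonnull and its future separates no two positive-probability events of its past. It is minimal among all unifilar presentations of every channel exactly when the input is nonnull. For finite-state channels, finite presentations, and ergodic inputs, the exact condition is full support. For such inputs we also prove the conjectured equivalence of finite history and generator ε-transducers. For any stationary input, a unifilar presentation of least entropy exists whenever one of finite entropy does. If a finite-state channel and a finite-state source form an irreducible Markov chain, with or without feedback, every minimizer is finite and obeys an explicit size bound. For rational data a minimizer is computable. Even so, the minimizers of a single three-state channel can be arbitrarily large.

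## I. Introduction

The memory that a device needs depends on what it will be asked. A sensor, a controller, or a communication channel operates in an environment that makes some requests and never makes others. That environment may also repeat later what it has said before. Either regularity can relieve the device of something it would otherwise have to store.

Barnett and Crutchfield [1] gave channels a canonical model, the ε-transducer. Their main result is that its causal states are maximally prescient, have least entropy among prescient partitions of the past for any given input, and are unique in this. Several questions remain. Does the input really play no role? Does minimality extend to unifilar machines whose states are not assumed to be functions of the past? And if some input lets a rival do better, is there a best rival, and can it be found?

The input does play a role. The minimality theorem of Ref. [1] needs a hypothesis on it, and we identify the weakest one. We then do the same for two classes of unifilar machines, which need reproduce the channel only on the given input. Throughout, alphabets are finite and inputs are stationary.

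| Channels | Rivals | The ε-transducer is always minimal if and only if the input is |
|---|---|---|
| all, or all finite-state | prescient partitions | nonnull and overlapping (Theorem 1) |
| all | countable unifilar presentations | nonnull (Theorem 2) |
| all finite-state | finite unifilar presentations | of full support, assuming it is ergodic (Theorem 2) |

Under each condition, a rival that attains a finite minimum is the ε-transducer up to relabeling. For ergodic inputs of full support and finitely many states, Theorem 3 proves the history–generator equivalence conjectured in Ref. [1].

For the other inputs we provide a replacement. A minimal unifilar presentation exists whenever some presentation has finite entropy (Theorem 4). When source and channel together form a finite irreducible Markov chain, every minimizer has at most an explicit number of states (Theorem 5). This turns an optimization over infinite machines into a finite search. No such bound can depend on the size of that chain alone (Theorem 6).

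We assume elementary information theory, ergodic theory, and Markov chain theory. After fixing definitions, we classify inputs with the help of examples. We then prove the optimality theorems, treat arbitrary inputs, and return to examples. Earlier work is easier to compare once the statements are available, so it is reviewed in Sec. VIII.

## II. Channels and Their Presentations

### A. Causal States

Write $Z_t=(X_t,Y_t)$ for the input-output pair at time $t$. Blocks $X_{i:j}$ include $i$ and exclude $j$. The past before $t$ is $\overleftarrow X_t$, the future from $t$ on is $\overrightarrow X_t$, and an omitted index means $t=0$. Logarithms are to base 2. Identities between random variables hold almost surely.

A *channel* measurably assigns a law of output sequences to each bi-infinite input sequence. Our channels are *stationary*, meaning that the assignment commutes with the shift. They are also *causal*, meaning that the law of $\overleftarrow Y_t$ depends only on inputs before $t$. Under any input process, then,

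$$\overleftarrow Y\ \text{and}\ \overrightarrow X\ \text{are independent given}\ \overleftarrow X. \tag{1}$$

A channel is *ergodic* if it takes every ergodic input to an ergodic joint process.

For an input word $w$ and an output word $v$ of the same length, let $S_t(v|w)$ be the probability that the channel next emits $v$, given $\overleftarrow Z_t$, if it is next fed $w$. The family $S_t=(S_t(v|w))_{v,w}$ is the *causal state*. By causality it is defined almost surely for all $w$, including words that the input process never produces. It satisfies

$$\mathbb P(Y_{0:L}=v\mid \overleftarrow Z,\overrightarrow X)=S_0(v|X_{0:L}), \tag{2}$$

$$S_1(v|w)=S_0(Y_0v|X_0w)\,/\,S_0(Y_0|X_0). \tag{3}$$

The *ε-transducer* has these states, output law $s(y|x)$, and update rule (3). Its *statistical complexity* is $C_X=H[S_0]$, taken to be infinite when $S_0$ is not discrete. A channel is *finite-state* if it has finitely many causal states.

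### B. Rivals

**Definition 1.** A *prescient partition* is a countably valued function $R$ of $\overleftarrow Z$ such that $\overrightarrow Y$ and $\overleftarrow Z$ are independent given $(R,\overrightarrow X)$.

When $H[R]<\infty$, the chain rule makes this equivalent to the condition $I[R;\overrightarrow Y|\overrightarrow X]=I[\overleftarrow Z;\overrightarrow Y|\overrightarrow X]$ of Ref. [1].

**Definition 2.** A *unifilar presentation*, or simply *presentation*, of a stationary process $Z$ consists of a countable state set, an update map $\delta$, an output law $\theta$, and a state process $R$ jointly stationary with $Z$, such that

$$R_{t+1}=\delta(R_t,Z_t),\qquad \mathbb P(Y_0=y\mid\overleftarrow Z,R_0,X_0)=\theta(y|R_0,X_0).$$

Its *entropy* is $H[R_0]$. A state is *occupied* if it has positive probability.

The state of a presentation need not be a function of the past. Nor is the machine required to behave like the channel under any other input. The *morph* $m_r(v|w)$ is the probability that the machine $(\delta,\theta)$, started at $r$ and fed $w$, emits $v$.

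### C. Presentations Predict

Put $g=\mathbb P(Y_0=\cdot\mid\overleftarrow Z,X_0)$. The following lemma has well-known counterparts for processes without input [2, 3].

**Lemma 1 (No Foresight).** *Let $(R,Z)$ be stationary, with $R_{t+1}=\delta(R_t,Z_t)$ and $H[R_0]<\infty$. Then $R_0$ and $\overrightarrow Z$ are independent given $\overleftarrow Z$. Consequently, $R$ is a presentation with output law $\theta$ if and only if $\theta(\cdot|R_0,X_0)=g$.*

*Proof.* Fix $L$. For $t\ge0$, the state $R_t$ is a function of $R_0$ and $\overleftarrow Z_t$. Hence, for every $k$,

$$H[R_0]\ \ge\ \sum_{j=0}^{k-1} I[R_0;Z_{jL:(j+1)L}\mid\overleftarrow Z_{jL}]\ \ge\ \sum_{j=0}^{k-1} I[R_{jL};Z_{jL:(j+1)L}\mid\overleftarrow Z_{jL}].$$

By stationarity the last sum equals $k\,I[R_0;Z_{0:L}|\overleftarrow Z]$. This information therefore vanishes for every $L$. In particular, $\mathbb P(Y_0=\cdot\mid\overleftarrow Z,R_0,X_0)=g$. ∎

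**Lemma 2 (Agreement along the Input).** *If $Z$ arises from a channel and a stationary input, every presentation of finite entropy satisfies*

$$m_{R_0}(\cdot|X_{0:L})=S_0(\cdot|X_{0:L})=\mathbb P(Y_{0:L}=\cdot\mid R_0,\overleftarrow Z,\overrightarrow X). \tag{4}$$

*Proof.* The second equality follows from Eq. (2) and Lemma 1. That lemma also gives $\theta(Y_t|R_t,X_t)=S_t(Y_t|X_t)$. Multiplying over $0\le t<L$ and using Eq. (3), we get $m_{R_0}(Y_{0:L}|X_{0:L})=S_0(Y_{0:L}|X_{0:L})$. By the second equality, the two distributions thus agree at every $v$ with $S_0(v|X_{0:L})>0$. Both sum to one, so they agree everywhere. ∎

## III. Example Inputs and Their Classification

### A. Three Classes

**Definition 3.** A stationary input process:

1. has *full support* if every input word has positive probability;
2. is *nonnull* if $\mathbb P(A,\,X_0=x)>0$ for every symbol $x$ and every positive-probability event $A$ of the input past;
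3. is *overlapping* if there are no positive-probability events $A,B$ of the input past and event $F$ of the input future with $\mathbb P(A\setminus F)=\mathbb P(B\cap F)=0$.

By iteration, a nonnull input has $\mathbb P(X_{0:L}=w|\overleftarrow X)>0$ for every word $w$.

Recall that a *K-process* is one whose future tail σ-algebra is trivial. For stationary finite-alphabet processes, the past and future tail σ-algebras agree up to null sets [4]. A process has *finite energy* if permuting the alphabet at any one coordinate preserves null sets.

**Proposition 1 (Mixing and Overlap).** *Every overlapping input is a K-process. Every K-process of finite energy is nonnull and overlapping.*

*Proof.* A nontrivial tail event belongs to both past and future. It serves as $A$ and $F$, with its complement as $B$.

For the second claim, let $A$ be a past event of positive probability and $G$ a future event with $\mathbb P(A\cap G)=0$. Let $G^*$ be the union of the images of $G$ under permutations of the alphabet at finitely many nonnegative coordinates. These maps fix $A$, so $\mathbb P(A\cap G^*)=0$. Since $G^*$ is a tail event, it is null, and so is $G$. Thus conditioning on $A$ creates no new null events of the future. Finite energy also gives every symbol positive probability, and both properties follow. ∎

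Markov chains with positive transition probabilities therefore belong to all three classes. Two examples separate the conditions in the table.

The *Alternating Coin* makes independent flips with bias alternately $1/3$ and $2/3$, in a uniformly random phase. It is nonnull. It is not overlapping, since past and future each reveal the phase.

The *Counter Process* is the sequence of increments $X_t=W_{t+1}-W_t$ of a stationary random walk on $\{0,1,2,\dots\}$. The walk steps up from $0$. Elsewhere it steps up with probability $1/3$ and down with probability $2/3$. Its stationary law has a geometric tail, so $H[W_0]<\infty$. The input is ergodic, and it has full support because any word can occur from a large enough height. It is not nonnull, since $W_0=\max_{k\ge0}(X_{-1}+\dots+X_{-k})$ is a function of the past and $W_0=0$ forbids a down step.

### B. The Delay Channel

The Delay Channel $Y_t=X_{t-1}$ on binary inputs has causal state $X_{-1}$. Let $R=*$ on the two alternating input pasts, and let $R=X_{-1}$ otherwise.

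In a stationary process, an alternating past is almost surely followed by an alternating future. Indeed, the events "$\overleftarrow X_t$ alternates" decrease in $t$ and have equal probabilities. So $(R,X_0)$ determines $X_{-1}$, and $R$ is prescient for *every* stationary input. Yet the Period-2 input gives $H[R]=0<1=C_X$.

Theorem 2 of Ref. [1] therefore needs an input hypothesis. The reason is that equality of mutual informations compares predictions only along input futures that occur.

### C. The Echo Channel

Fix an input symbol $a$ and an integer $M\ge2$. Let the labels $J_t$ be independent and uniform on $\{1,\dots,M\}$. The *Echo Channel* emits $(J_t,J_{t-1})$ when $X_t=a$, and $(J_t,\text{blank})$ otherwise. Its causal state is $J_{t-1}$, so $C_X=\log M$. It is ergodic, being a sliding-block function of the input and independent IID noise.

**Lemma 3 (Profitable Forgetting).** *Let $W$ be jointly stationary with the input, with $W_{t+1}$ a function of $(W_t,X_t)$ and $H[W_0]<\infty$. Suppose that $\alpha=\mathbb P(W_0=\omega)>0$ and $\mathbb P(W_0=\omega,X_0=a)=0$. For large $M$, the Echo Channel has a presentation of entropy below $C_X$. This presentation is finite if $W_0$ has finite range.*

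*Proof.* Take the labels independent of $(W,X)$. Let $R_t=(W_t,J_{t-1})$, with the label replaced by $1$ whenever $W_t=\omega$. The update is unifilar, and a discarded label is never requested. The entropy is $H[W_0]+(1-\alpha)\log M$, which is below $\log M$ for large $M$. ∎

## IV. Optimality

In each positive result below, the causal state turns out to be a function of the rival state. Its distribution then majorizes the rival's, so it minimizes every Rényi entropy and the number of occupied states. Equal finite Shannon entropies force the function to be a bijection on occupied states, which gives uniqueness.

### A. Prescient Partitions

**Theorem 1 (Minimality among Partitions).** *For a stationary input, the following are equivalent.*

*(a) The input is nonnull and overlapping.*

*(b) For every channel and every prescient partition $R$, the causal state $S_0$ is a function of $R$.*

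*(c) For every finite-state ergodic channel and every prescient partition $R$, we have $H[R]\ge C_X$.*

*Proof.* **(a) implies (b).** Suppose that $S_0$ is not a function of $R$. Then there are a value $r$, words $v,w$ of some length $L$, and a number $\gamma$ for which both

$$A'=\{R=r,\ S_0(v|w)<\gamma\},\qquad B'=\{R=r,\ S_0(v|w)\ge\gamma\}$$

have positive probability. By prescience and Eq. (2), $S_0(v|X_{0:L})=f(R,\overrightarrow X)$ for some measurable $f$. Let $F=\{f(r,w\overrightarrow X_L)<\gamma\}$, an event of the input from time $L$ on. Then

$$\mathbb P(A',\,X_{0:L}=w,\,F^c)=\mathbb P(B',\,X_{0:L}=w,\,F)=0. \tag{5}$$

Put $A=\{\mathbb P(A'|\overleftarrow X)>0\}$ and $B=\{\mathbb P(B'|\overleftarrow X)>0\}$. Condition Eq. (5) on the entire input and use Eq. (1). This shows that Eq. (5) also holds with $A,B$ in place of $A',B'$.

Since the input is nonnull, $A\cap\{X_{0:L}=w\}$ and $B\cap\{X_{0:L}=w\}$ have positive probability. They are events of $\overleftarrow X_L$ that $F$ separates, contradicting overlap.

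**(b) implies (c).** Applying a function cannot increase entropy.

**(c) implies (a).** Suppose first that a past event $A$ of positive probability forbids the symbol $a$. Take the Echo Channel with $M=2$. Set $R=1$ on $A$ and $R=J_{-1}$ off $A$. The label is never requested on $A$, so $R$ is prescient. But $\mathbb P(R=1)>1/2$, so $H[R]<1=C_X$.

Suppose next that $A,B,F$ violate overlap. Then $\mathbb P(A\cap B)=0$. By martingale convergence, there are words $u,u'$ of a common length $k$ and of positive probability with

$$\mathbb P(A\mid X_{-k:0}=u)\ge0.9,\qquad \mathbb P(B\mid X_{-k:0}=u')\ge0.9.$$

Necessarily $u\ne u'$. By symmetry assume $\mathbb P(u)\ge\mathbb P(u')$, and put $M=\lfloor\mathbb P(u)/\mathbb P(u')\rfloor$.

Let $W_t=(X_{t-k:t},J_t)$. Here $J_t$ is a fresh uniform label in $\{1,\dots,M\}$ if $X_{t-k:t}=u$, and $J_t=1$ otherwise. Consider the channel $Y_t=(W_t,W_{t+1})$. It is stationary and causal, and it is ergodic for the same reason as the Echo Channel. Its causal state is $W_0$, which is read from $Y_{-1}$, determines the law of future outputs, and is displayed in $Y_0$.

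Define $R=*$ on

$$\big(A\cap\{W_0=(u,1)\}\big)\cup\big(B\cap\{W_0=(u',1)\}\big),$$

and $R=W_0$ elsewhere. When $R=*$, the event $F$ tells which of the two states holds. So $(R,\overrightarrow X)$ determines $W_0$, and $R$ is prescient.

Both $R$ and $W_0$ determine the event $E=\{W_0\in\{(u,1),(u',1)\}\}$, and they agree off $E$. The two states in $E$ have probabilities within a factor of two. With $h_2$ the binary entropy,

$$H[W_0|E]\ge h_2(1/3)>0.9,\qquad H[R|E]\le h_2(0.1)+0.1<0.6.$$

Hence $H[R]<H[W_0]=C_X$. ∎

### B. Unifilar Presentations

A presentation must produce each output before it sees later inputs. This removes the need for overlap. For finite presentations, a further observation reduces the requirement to full support.

**Lemma 4 (Every State Meets Every Word).** *Let a channel be driven by an ergodic input of full support. In any finite presentation, $\mathbb P(R_0=r,\,X_{0:L}=w)>0$ for every occupied state $r$ and every word $w$.*

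*Proof.* Say that $w$ *excludes* $r$ if this probability vanishes. Every extension of such a word also excludes $r$. Suppose that $w_*$ excludes an occupied state $r_*$.

The probabilities $\mathbb P(R_0=r,R_1=r')$ form a balanced flow on a finite graph. So the connected component $D$ of $r_*$ in the support of this flow is strongly connected. The event $\{R_0\in D\}$ is shift invariant. Given this event, the input law is stationary and absolutely continuous with respect to the original ergodic law, and hence equal to it. By full support, no word excludes all of $D$.

We show, however, that for each $r\in D$, every word $w$ has an extension that excludes $r$. If $w$ does not already do so, choose $v$ with $\mathbb P(R_0=r,X_{0:|w|}=w,Y_{0:|w|}=v)>0$. This path ends in $D$. Continue it to $r_*$ along transitions of positive probability, with input $u$ and output $v'$. Then $m_r(vv'|wu)>0$. By Eq. (4) and stationarity,

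$$\mathbb P(R_0=r,\ X_{0:|wuw_*|}=wuw_*)\;m_r(vv'|wu)\ \le\ \mathbb P(R_0=r_*,\ X_{0:|w_*|}=w_*)=0.$$

Thus $wuw_*$ excludes $r$. Treating the states of $D$ in turn produces a word that excludes all of them, a contradiction. ∎

**Theorem 2 (Minimality and Uniqueness among Presentations).** *Let a channel be driven by a stationary input, and let $R$ be a presentation. Assume one of the following:*

*(a) the input is nonnull and $H[R_0]<\infty$;*

*(b) the input is ergodic with full support, the channel is finite-state, and the presentation is finite.*

*Then $S_0=m_{R_0}$. Hence $H[R_0]\ge C_X$, with equality exactly when the presentation is isomorphic to the ε-transducer on occupied states.*

*Both input conditions are exact. If the input lacks full support, some finite-state ergodic channel has a finite presentation of entropy below $C_X$. If the input is not nonnull, some ergodic channel has one.*

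*Proof.* In case (a), Lemma 1 and Eq. (1) give, for every $w$,

$$\mathbb P(X_{0:L}=w\mid R_0,\overleftarrow Z)=\mathbb P(X_{0:L}=w\mid\overleftarrow X)>0.$$

The event $\{m_{R_0}(\cdot|w)\ne S_0(\cdot|w)\}$ is determined by $(R_0,\overleftarrow Z)$. By Eq. (4) its intersection with $\{X_{0:L}=w\}$ is null. So the event itself is null.

In case (b), the pair $(R,S)$ is a finite presentation by Lemma 1. By Lemma 4, every occupied pair $(r,s)$ occurs together with every input word $w$. Equation (4) then gives $m_r(\cdot|w)=s(\cdot|w)$.

In both cases, equal entropies make $r\mapsto m_r$ a bijection between occupied states. It preserves output laws because $m_r(y|x)=\theta(y|r,x)$. It preserves transitions because $S_t=m_{R_t}$ for all $t$.

For the first converse, let $ua$ be a shortest forbidden input word, with last symbol $a$. Apply Lemma 3 with $W_t=X_{t-|u|:t}$ and $\omega=u$.

For the second converse we may now assume full support. Some past event $A$ of positive probability forbids a symbol $a$, and $\mathbb P(A)<1$ because $a$ occurs. Let $Y_t=1$ when $\overleftarrow X_t\in A$ and $X_t=a$, and let $Y_t=0$ otherwise. This deterministic channel is stationary, causal, and ergodic. On the given input it always emits $0$, so one state presents it. But $S_0(1|a)=\mathbf 1_A$ is not constant, so $C_X>0$. ∎

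## V. Equivalence of History and Generator ε-Transducers

So far the channel has come first. One may instead begin with a *generator*, a finite machine $(\delta,\theta)$ whose morphs $m_r$ are pairwise distinct.

Such a machine *generates* a channel if there is a stationary measurable assignment of a law for $(R,Y)$ to each input sequence, with the following properties:

- The output marginal is the channel.
- The states obey $\delta$, and $Y_t$ has law $\theta(\cdot|R_t,x_t)$ given $(R_{-\infty:t+1},\overleftarrow Y_t)$.
- The law of $(R_{-\infty:t+1},\overleftarrow Y_t)$ depends only on inputs before $t$.

Under any stationary input, $R$ is then a presentation, and

$$S_0=\sum_r\mathbb P(R_0=r\mid\overleftarrow Z)\,m_r. \tag{6}$$

Theorem 2(b) does not apply directly, since the mixtures in Eq. (6) could in principle take infinitely many values.

**Theorem 3 (History–Generator Equivalence).** *Let the input be ergodic with full support.*

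*(a) If a strongly connected generator generates the channel, then $R_0$ is a function of $\overleftarrow Z$. The map $r\mapsto m_r$ is an isomorphism from the generator onto the occupied part of the ε-transducer.*

*(b) If the channel is finite-state and the joint process is ergodic, the occupied part of the ε-transducer is a strongly connected generator that presents the joint process.*

*Proof.* (a) Draw two copies $R,R'$ of the state process, independently given $Z$. By Lemma 1 the pair is a finite presentation. By Lemma 4, every occupied pair $(r,r')$ occurs with every input word. Applying Eq. (4) to each copy gives $m_r=m_{r'}$, so $r=r'$.

Thus $\mathbb P(R_0=\cdot\,|Z)$ is a point mass. By Lemma 1 it equals $\mathbb P(R_0=\cdot\,|\overleftarrow Z)$, and Eq. (6) becomes $S_0=m_{R_0}$. By Lemma 4, the occupied states are closed under every transition with $\theta>0$. Strong connectivity makes all states occupied. Outputs and transitions correspond as in Theorem 2.

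(b) Lemma 4 shows that the occupied causal states are closed under all possible transitions. By Eq. (3), the morph of such a state $s$ is $s$ itself, so the morphs are distinct. The process $S$ is a factor of an ergodic process, so its occupied states are strongly connected. ∎

## VI. Minimal Presentations for Arbitrary Input

When the input conditions fail, the quantity of interest is

$$C^*=\inf\{H[R_0]:R\text{ is a presentation of }Z\}.$$

A presentation that attains a finite $C^*$ is *minimal*. This section uses only Definition 2 and Lemma 1. Its theorems therefore also cover inputs that depend on earlier outputs.

### A. Existence

**Theorem 4 (Existence).** *Every stationary finite-alphabet process $Z$ with $C^*<\infty$ has a minimal presentation.*

*Proof.* Take presentations $R^k$ with finite entropies tending to $C^*$. Number the occupied states of each $1,2,\dots$ by decreasing probability, and extend $\theta^k$ arbitrarily to unused numbers. Then $\mathbb P(R^k_0=r)\le1/r$, so $\mathbb E\log R_0^k\le H[R^k_0]$.

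The laws of $(R^k,Z)$ are therefore tight. Along a subsequence they converge weakly to a stationary pair $(R,Z)$, and $\theta^k$ converges pointwise to some $\theta$. Fatou's lemma gives $H[R_0]\le C^*$.

For $r'\ne r''$, the product

$$\mathbb P(R_0=r,Z_0=z,R_1=r')\;\mathbb P(R_0=r,Z_0=z,R_1=r'')$$

vanishes for each $R^k$, and so in the limit. Thus $R$ has a deterministic update.

Finally, put $f_r=\|\theta(\cdot|r,X_0)-g\|_1$. By Lemma 1,

$$\mathbb E\big[f_r\mathbf 1\{R^k_0=r\}\big]\le\max_x\|\theta(\cdot|r,x)-\theta^k(\cdot|r,x)\|_1\to0.$$

The law of $Z$ is fixed, so $f_r$ can be approximated in $L^1$ by functions of finitely many coordinates, uniformly in $k$. The left side therefore converges to $\mathbb E[f_r\mathbf 1\{R_0=r\}]$. Hence $\theta(\cdot|R_0,X_0)=g$, and $R$ is a presentation by Lemma 1. ∎

### B. Finiteness

**Definition 4.** The process $Z$ is *finitely driven*, with size $n\ge2$ and margin $p>0$, if the following hold.

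1. It is emitted on the transitions of a stationary irreducible Markov chain $Q$ on a set $\mathcal Q$ of $n$ states.
2. Every nonzero transition probability $T(z,q'|q)$ is at least $p$.
3. The state of some presentation of $Z$ is a function of $Q_t$.

By the last condition and Lemma 1, $g=\phi(\cdot|Q_0,X_0)$ for a fixed table $\phi$. Also, $C^*\le\log n$.

The main example is a finite-state ergodic channel fed by a finite irreducible hidden Markov source. Couple the source's states to the outputs independently given the input. By Eqs. (1)–(3), the pair (source state, causal state) is a Markov chain that emits $Z$. Since $Z$ is ergodic, each occupied recurrent class emits the same law, and any one of them serves as $Q$. Another example is a finite ε-transducer in closed loop with a finite-state stochastic controller, restricted to a recurrent class.

Define

$$d_0=0,\qquad d_{j+1}=\big\lceil n^{\,2+d_jp^{-d_j}}\big\rceil,\qquad N(n,p)=d_{2^n}.$$

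**Theorem 5 (Finiteness).** *If $Z$ is finitely driven with size $n$ and margin $p$, every minimal presentation has at most $N(n,p)$ occupied states.*

The idea is that a rare state is expensive to encode. If a common state can do the same job, redirecting transitions to it lowers the entropy. The redirection must help whatever the hidden state $Q_t$ is, because the machine cannot see it.

*Proof.* **Step 1: The product chain.** Given $(\delta,\theta)$, consider the chain $P$ on pairs that moves from $(r,q)$ to $(\delta(r,z),q')$ with probability $T(z,q'|q)$. Call $(r,q)$ *correct* if $\theta(\cdot|r,x)=\phi(\cdot|q,x)$ for every input $x$ that $q$ can emit.

An invariant distribution on correct pairs defines a presentation, provided its first marginal has finite entropy. Indeed, irreducibility of $Q$ gives $(Q,Z)$ the right law, and Lemma 1 applies.

Conversely, take a presentation of finite entropy and couple it to $Q$ independently given $Z$. By Lemma 1, $\mathbb P(R_0=r|Z,Q)=\mathbb P(R_0=r|\overleftarrow Z)$. Since $(Z_0,Q_1)$ is independent of $\overleftarrow Z$ given $Q_0$, it is also independent of $R_0$ given $Q_0$. So the law of $(R_0,Q_0)$ is invariant for $P$. It is supported on correct pairs because $\theta(\cdot|R_0,X_0)=g=\phi(\cdot|Q_0,X_0)$.

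Now let the presentation be minimal, with state distribution $\pi$. Its invariant distribution is a mixture over positive recurrent classes. By concavity, the first marginals of these classes have average entropy at most $C^*$. Each class is thus itself a presentation, and so has entropy at least $C^*$. Strict concavity forces every class to have first marginal $\pi$. Fix one class $K$.

**Step 2: A potential.** Put $c(r)=-\log\pi(r)$ and $h=\log n$. The mean of $c$ is $C^*\le h$, and its sublevel sets in $K$ are finite. Lemma 5 in the Appendix provides $V:K\to[0,\infty)$ and $o\in K$ with $V(o)=0$ and

$$PV=V-c+C^*. \tag{7}$$

Since $PV\ge0$,

$$V(r,q)\ge c(r)-h. \tag{8}$$

For every possible step $\xi\to\xi'$ in $K$, we have $pV(\xi')\le PV(\xi)\le V(\xi)+h$. Let $K_d$ be the set of pairs reachable from $o$ in at most $d$ steps. By induction,

$$V\le h(p^{-1}+\dots+p^{-d})\le hdp^{-d}\quad\text{on }K_d. \tag{9}$$

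**Step 3: Choosing a radius.** Let

$$\mathcal F_d=\{U\subseteq\mathcal Q:\ \{r\}\times U\subseteq K_d\text{ for some }r\}.$$

These families increase with $d$, and each has between $1$ and $2^n$ members. So $\mathcal F_{d_j}=\mathcal F_{d_{j+1}}$ for some $j<2^n$. Put $d=d_j$ and $b=hdp^{-d}$.

Call $r$ *heavy* if $c(r)\le b+h$, and *light* otherwise. There are at most $2^{b+h}=n^{1+dp^{-d}}\le N(n,p)$ heavy states. By Eqs. (8) and (9), every pair in $K_d$ has a heavy first coordinate. Every pair in $K$ with a light first coordinate has $V>b$.

Let $\Gamma$ be the set of pairs reachable from $o$ by paths whose first coordinates are all heavy. Then $K_d\subseteq\Gamma$ and $|\Gamma|\le d_{j+1}$. Every pair in $\Gamma$ is reached in fewer than $|\Gamma|$ steps, so all successors of $\Gamma$ lie in $K_{d_{j+1}}$.

**Step 4: Redirection.** For light $r$, let $U_r$ be the set of $q$ such that $(r,q)$ is a successor of a pair in $\Gamma$. Then $U_r\in\mathcal F_{d_{j+1}}=\mathcal F_d$. So there is a heavy state $\psi(r)$ with $\{\psi(r)\}\times U_r\subseteq K_d$. For every $q\in U_r$,

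$$V(\psi(r),q)\le b<V(r,q). \tag{10}$$

For heavy $r$ put $\psi(r)=r$.

Replace $\delta$ by $\psi\circ\delta$, keep $\theta$, and call the new product chain $P'$. The finite set $\Gamma$ is closed under $P'$ and consists of correct pairs. By Eqs. (7) and (10),

$$P'V\le V-c+C^*\quad\text{on }\Gamma.$$

The inequality is strict at every pair that has a redirected transition.

Take a recurrent class $K'\subseteq\Gamma$ of $P'$. By Step 1 it defines a presentation, with some state distribution $\pi'$. Average the last inequality over the invariant distribution of $K'$ and use Gibbs' inequality:

$$H(\pi')\le\sum_r\pi'(r)c(r)\le C^*.$$

The second inequality is strict if any transition from $K'$ was redirected. That would contradict the definition of $C^*$. So $K'$ is closed under $P$, and irreducibility gives $K=K'\subseteq\Gamma$. Every occupied state is therefore heavy. ∎

**Corollary 1 (Computability).** *For a finitely driven process specified by rational tables $T$ and $\phi$, a minimal presentation can be computed and $C^*$ found exactly. In particular, when the causal state is given as a function of $Q_t$, it is decidable whether the ε-transducer is minimal.*

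*Proof.* List the update maps on $N(n,p)$ states and the recurrent classes of their product chains. A class admits a correct output law exactly when, for each $r$ and $x$, the distribution $\phi(\cdot|q,x)$ is the same for all $q$ that are paired with $r$ and can emit $x$. By Theorems 4 and 5, one such class is minimal.

All invariant distributions are rational. So each entropy has the form $\frac1k\log\rho$, with $k$ an integer and $\rho$ rational. Numbers of this form can be compared exactly. ∎

**Corollary 2 (Hidden Markov Inputs).** *Let the input come from a finite irreducible hidden Markov source. It has full support if and only if, for every finite-state ergodic channel, the ε-transducer is the unique minimizer among all countable presentations.*

*Proof.* Minimizers exist and are finite by Theorems 4 and 5. Now apply Theorem 2(b) and its converse. ∎

## VII. Examples Revisited

Two examples show that the hypotheses and the form of Theorem 5 matter.

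### A. An Infinite Minimizer

Drive the Echo Channel with the Counter Process, taking $a$ to be the down step. By Lemma 3 with $\omega=0$, we have $C^*<C_X$ for large $M$. By Theorem 2(b), every finite presentation has entropy at least $C_X$. So a minimizer exists, by Theorem 4, and every minimizer is infinite. A finite-state channel alone is not enough for Theorem 5.

### B. Arbitrarily Large Minimizers: The Gated Delay Channel

The *Gated Delay Channel* has states $0,1,2$ and inputs $0,1,\mathsf s,\#,\mathsf c_0,\mathsf c_1,\mathsf r$. On a bit $x$ it emits its current state. It then moves to $x$, unless it is in state $2$, where it stays. On any other input it emits a blank. It then moves to $0$ if that input is $\mathsf r$, and to $2$ otherwise. After an infinite past of bits, its state is the last bit. This deterministic channel has three causal states.

For $0<\lambda<1/2$, drive it with the following source. Here $i,j\in\{0,1\}$.

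| Hidden state | Probability | Input emitted | Next hidden state |
|---|---|---|---|
| $A_j$ | $1-2\lambda$ | a fair bit $x$ | $A_x$ |
| $A_j$ | $\lambda$ | $\mathsf c_{1-j}$ | $D$ |
| $A_j$ | $\lambda$ | $\mathsf s$ | $E_\Theta$, with $\Theta$ a fair bit |
| $D$ | $1$ | $0$ | $F$ |
| $E_i$ | $1/3$ | $i$ | $E_i$ |
| $E_i$ | $1/6$ | $1-i$ | $E_i$ |
| $E_i$ | $1/2$ | $\#$ | $B_i$ |
| $B_i$ | $1$ | $\mathsf c_i$ | $F$ |
| $F$ | $1$ | $\mathsf r$ | $A_0$ |

The causal state is $j$ at $A_j$ and $2$ elsewhere. So the joint process is finitely driven with size $8$.

**Theorem 6 (No Bound from Size Alone).** *For this channel and source, the least number of occupied states in a minimal presentation tends to infinity as $\lambda\to0$.*

*Proof.* The states $A_0,A_1$ have total probability $\alpha=1/(1+6\lambda)$, and each has probability tending to $1/2$. So $C_X\to1$. The states $D,E_0,E_1$ have total probability $3\alpha\lambda$.

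Let $W$ be the word of bits between an $\mathsf s$ and the next $\#$. Let $\beta$ be the least probability of error in guessing $\Theta$ from $W$. A rule attains $\beta$ only if it returns the majority bit on every word that has one.

*Reduction to one machine.* Suppose the theorem fails. Up to relabeling, there are finitely many update maps of bounded size, and their recurrent classes do not depend on $\lambda$. By Step 1 above, one fixed finite machine and class is then minimal along a sequence $\lambda\to0$. Its invariant probabilities are bounded rational functions of $\lambda$, so they have Taylor expansions at $0$.

States paired with $A_0$, with $A_1$, and with any of $D,E_0,E_1$ form three disjoint sets, since they answer input $0$ differently. The first two sets each have limiting mass $1/2$. By minimality, the limiting entropy is at most $1$. So each of these masses concentrates on a single state, say $r_0$ and $r_1$.

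Call all other states *rare*, and write their total probability as $\ell\lambda+O(\lambda^2)$. Then

$$H[R_0]=1+\ell\,\lambda\log(1/\lambda)+O(\lambda). \tag{11}$$

*Lower bound on $\ell$.* Time spent at $D,E_0,E_1$ contributes $3$. Excursions beginning with $\mathsf s$ leave each pair $(r_j,A_j)$ at rate $\lambda/2+O(\lambda^2)$. Let $\rho_j(W)$ be the state reached from $r_j$ after input $\mathsf sW\#$ and its determined output.

If $\rho_j(W)\ne r_\Theta$, the excursion spends a further step in a rare state. To see this, note that either $\rho_j(W)$ is rare or it equals $r_{1-\Theta}$. In the latter case the next input is $\mathsf c_\Theta$. That input can also follow $(r_{1-\Theta},A_{1-\Theta})$, so it leads to a state that is paired with $D$ and is therefore rare. Hence

$$\ell\ \ge\ 3+\tfrac12\sum_{j}\mathbb P(\rho_j(W)\ne r_\Theta).$$

A finite machine cannot follow the majority on all words. It reaches the same state after $\mathsf s0^k$ and $\mathsf s0^{k'}$ for some $k'\ge k+2$, and appending $1^{k+1}$ gives opposite majorities. Thus $\ell>3+\beta$.

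*A better machine.* Use states $r_0,r_1,r_D$ and one state for each binary word of length at most $m$. On bits, $r_j$ emits $j$ and every other state emits $2$. On other inputs all states emit a blank. The updates are as follows.

- From $r_j$, a bit $x$ leads to $r_x$, and $\mathsf s$ leads to the empty word. Input $\mathsf c_j$ leads to $r_j$, input $\mathsf c_{1-j}$ to $r_D$, and input $\mathsf r$ to $r_0$.
- The word states record the first $m$ bits of $W$. On $\#$ they move to $r_i$, where $i$ is the recorded majority, with ties broken arbitrarily.
- From $r_D$, every input leads to $r_0$.

All pairs reachable from $(r_0,A_0)$ are correct. A rare state is occupied at $D,E_0,E_1$, at $F$ after a wrong guess, and nowhere else. So Eq. (11) holds for this machine with coefficient at most $3+\beta+\mathbb P(|W|>m)$.

For large fixed $m$ this coefficient is below $\ell$. The new machine then has smaller entropy for all small $\lambda$, a contradiction. ∎

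## VIII. Discussion

### A. Related Work: Minimal Models

The optimality theorems of Ref. [1] extend those of Shalizi and Crutchfield [5]. Their refinement strategy underlies our positive results. For processes without input, Löhr [2, 6] proved minimality among unifilar hidden Markov models. He also proved lower semicontinuity of statistical and generative complexity, and the compactness argument of Theorem 4 is in that spirit. Travers and Crutchfield [7] proved history–generator equivalence for finite ε-machines. The majorization form of minimality is due to Loomis and Crutchfield [8]. With a one-letter input alphabet, Theorems 2 and 3 reduce to such known statements.

For channels, Rosas, Boyd, and Baltieri [9] showed that predictive transducers reduce to the ε-transducer. Cifuentes [10] studied the stability of that reduction. Both compare machines through their behavior on all input words. Theorem 2 asks for correctness on a single stationary input, derives predictiveness from it, and identifies exactly when one input suffices.

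### B. Related Work: Restricted Inputs

That input restrictions permit smaller machines is classical [11, 12]. So is the fact that side information permits zero-error compression [13, 14], which is the mechanism behind overlap.

Two recent papers are closest to Sec. VI. Baltieri et al. [15] construct canonical support-restricted transducers, which can be finite when the unrestricted ones are infinite. Li et al. [16] describe exact recurrent memory through closed compatible state assignments with a conditional-entropy cost. They obtain general bounds and exact values for particular instances. Theorems 4–6 concern stationary state entropy, minimized over all countable unifilar machines. When states are counted, the original machine already bounds the search. Theorem 6 shows that for entropy it does not.

The redirection in Theorem 5 adapts the replacement of dominated nodes in Hansen's policy iteration for finite-state controllers [17]. Its potential is the relative value function of average-cost control with near-monotone costs [18]. What we add is the use of the machine's own code lengths as the cost, and the choice of radius that makes every light state replaceable.

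### C. Limitations

All presentations here are exact, classical, and unifilar. Nonunifilar generators can have lower entropy [1, 6]. The bound $N(n,p)$ is a tower of exponentials, so Corollary 1 does not give a practical algorithm. Some dependence on $p$ is necessary by Theorem 6, but we have not determined the true growth of the bound.

## IX. Conclusion

Whether the ε-transducer is minimal depends on the input and on the rivals allowed. We gave necessary and sufficient input conditions for prescient partitions, for countable unifilar presentations, and, with ergodic inputs, for finite presentations of finite-state channels. The last condition also yields the equivalence of finite history and generator ε-transducers.

Outside these conditions, a minimal unifilar presentation still exists whenever finite entropy is achievable. For finitely driven processes it is finite and, given rational data, computable. It may have far more states than the ε-transducer, since remembering features of the input can lower the average memory needed to produce the output.

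## Appendix A: The Potential

We include a proof of the standard fact used in Theorem 5; compare Ref. [18].

**Lemma 5 (Poisson Equation).** *Let $P$ be an irreducible positive recurrent chain on a countable set, with finitely many successors per state and invariant distribution $\mu$. Let $f$ be $\mu$-integrable with mean zero, and let every set $\{f\le b\}$ be finite. Then there is a function $V\ge0$ that vanishes somewhere and satisfies $PV=V-f$.*

*Proof.* Write $\xi_t$ for the chain and fix a state $e$. Let $\tau=\min\{t\ge1:\xi_t=e\}$, and put

$$V_0(\xi)=\mathbb E_\xi\sum_{t=0}^{\tau-1}f(\xi_t).$$

Starting from $e$, the expected number of visits to $\xi$ before $\tau$ is $\mu(\xi)/\mu(e)$. So the expectation converges absolutely at $e$, and $V_0(e)=0$. Every state is visited with positive probability in such an excursion. The expectation therefore converges absolutely from every state. Conditioning on the first step gives $V_0=f+PV_0$.

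The function $f$ is negative at only finitely many states. From any start, the expected number of visits to one of them before $\tau$ is at most the finite value obtained by starting there. So $V_0$ is bounded below.

It follows that $V_0\ge f+\inf V_0$. Thus $V_0$ has finite sublevel sets and attains its infimum. Take $V=V_0-\min V_0$. ∎
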